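\documentclass[final,11pt]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\cal #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{remark}{Remark}

\title{The Critical Curvature of Projection Algorithms\\
for Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed points of projection algorithms for sparse principal
component analysis on Gaussian data. Gradient projection, the truncated power
method, and the approximate Newton algorithm differ only in a scalar Hessian
approximation, and their fixed point condition becomes stronger as this scalar
becomes more negative. We determine an explicit critical value of the scalar.
Up to that value, a point that is not nearly fixed can be improved by an amount
independent of the dimension, and a modified approximate Newton algorithm
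reaches a nearly fixed point from every start in a bounded number of iterations.
Beyond that value, no noise-stable algorithm finds a nondegenerate nearly fixed
point. When the cardinality is sublinear, such points nevertheless exist, up to
a second threshold at which all of them are asymptotically globally optimal.
\end{abstract}

\begin{keywords}
sparse principal component analysis, approximate Newton, negative curvature,
random matrices, low-degree hardness
\end{keywords}

\section{Introduction}
Given a data matrix $A\in\mathbb{R}^{m\times n}$ and a cardinality $\kappa$,
sparse principal component analysis (PCA) is the problem
\begin{equation}\label{spca}
\max\{x\tr\Sigma x: x\in\Omega\},\qquad \Sigma=A\tr A,\qquad
\Omega=\{x:\|x\|=1,\ \|x\|_0\le\kappa\}.
\end{equation}
Hager, Phan, and Zhu \cite{hpz} treat it by replacing the Hessian of
$f(x)=-x\tr\Sigma x$ with $\alpha I$ and minimizing the resulting quadratic
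model over $\Omega$. With $\alpha=-2\theta$, one step of their approximate
Newton algorithm is
\begin{equation}\label{step}
\Phi_\theta(x)=\frac{T_\kappa(\Sigma x-\theta x)}{\|T_\kappa(\Sigma x-\theta x)\|},
\end{equation}
where $T_\kappa$ keeps the $\kappa$ entries of largest magnitude. We call
$\theta$ the \emph{curvature}. Gradient projection corresponds to $\theta<0$,
the truncated power method \cite{lt,yz} to $\theta=0$, and a concave model to
$\theta>0$.

On Gaussian data, the experiments in \cite{hpz} show that the concave model,
with a Barzilai--Borwein choice \cite{bb} of $\alpha$, reaches better solutions
than the other two methods. Their convergence theory does not explain this,
since it certifies only the fixed point condition for $\theta=0$. As $\theta$
increases, fewer points remain fixed. Hence two questions arise. How much
curvature must a good solution withstand? And how much can an algorithm demand
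and still find a fixed point?

In this paper, we show that the same number governs both questions. Let the
entries of $A$ be independent $N(0,1/m)$ variables, and suppose that
\begin{equation}\label{regime}
\kappa\to\infty,\qquad \frac{\kappa}{m}\to c\in[0,\infty),\qquad
\frac2m\log\binom n\kappa\to s\in(0,\infty).
\end{equation}
If $c>0$, then $\kappa$, $m$, and $n$ are proportional, as in the experiments
of \cite{hpz}. If $c=0$, then $\kappa=o(n)$. The \emph{critical curvature} at
an objective value $\lambda>\lambda_+:=(1+\sqrt c)^2$ is
\begin{equation}\label{tau}
\tau(\lambda)=\frac12\left(\lambda+1-c-\sqrt{(\lambda+1-c)^2-4\lambda}\right).
\end{equation}
We measure the failure of $x$ to be fixed by $\|\Phi_\theta(x)-x\|$, the error
proposed in \cite{hpz}. Our results are as follows.
\begin{enumerate}
\item Below $\tau$, nearly fixed points are found from every start with a
bounded number of eigenvector computations. The leading eigenvector on every
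nearly optimal support is such a point (Theorem~\ref{easy}).
\item Above $\tau$, a noise-stable algorithm finds a nondegenerate nearly fixed
point only with vanishing probability (Theorem~\ref{hard}). This covers
polynomials of degree $o(\log\binom n\kappa)$.
\item For $c=0$, we determine the objective values of the nearly fixed points
for each $\theta\ge0$. They exist up to a curvature $\theta^*>\tau$, and their
values shrink to the global maximum as $\theta\uparrow\theta^*$
(Theorem~\ref{exist}).
\end{enumerate}

Optimality conditions for (\ref{spca}) based on exchanging coordinates are
developed in \cite{bv}, and local search with reoptimization is analyzed in
\cite{lx}. Recent work on the truncated power method includes a global
guarantee when the population covariance has a sparse leading eigenvector
\cite{kstz}, and a counterexample for general matrices \cite{ip}. The number
$\tau$ plays the role of the Onsager reaction term of spin glass theory
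\cite{tap}.

The closest earlier work concerns local optima with a margin in Ising models.
Thresholds for their existence are found in \cite{dgz,mss}, and Huang and
Sellke \cite{hs} prove that low-degree polynomials cannot find them. Our proof
of Theorem~\ref{hard} follows the plan of \cite{hs}, which builds on
\cite{gjw}: follow the output along a chain of correlated inputs, and show that
it cannot move far enough. In sparse PCA, the nonzero entries are continuous
and respond to each change of support. This response determines $\tau$. It also
permits exceptional changes of support, which we control by a random matrix
estimate that holds for all supports at once.

Section~\ref{prelim} describes the fixed points and proves that estimate.
Section~\ref{below} analyzes the algorithm, Section~\ref{above} proves the
lower bound, and Section~\ref{sparse} treats existence and global optimality.

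{\bf Notation.} The columns of $A$ are $a_1,\dots,a_n$. Index sets used as
subscripts denote restrictions, padded with zeros when convenient. The norm
$\|\cdot\|$ is Euclidean or spectral. A \emph{support} is a set
$\C S\subset\{1,\dots,n\}$ of size $\kappa$, and $\Lambda(\C S)$ is the largest
eigenvalue of $\Sigma_{\C S\C S}$. An event holds \emph{with overwhelming
probability} (w.o.p.) if it fails with probability at most $e^{-am}$, for some
$a>0$ and all large $m$. The constant $C$ may change from line to line. It
depends only on $c$, $s$, and the gap $\gamma$ introduced below, unless stated
otherwise.

\section{Fixed points and the critical curvature}\label{prelim}
A fixed point of (\ref{step}) with support $\C S$ is an eigenvector of
$\Sigma_{\C S\C S}$, and it can be a local maximizer only if its eigenvalue is
the largest. We therefore work with \emph{leading vectors}, that is, unit
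eigenvectors $x$ of some $\Sigma_{\C S\C S}$ with eigenvalue
$\lambda=\Lambda(\C S)$. If $\lambda_2$ is the next eigenvalue, then $x$ is
\emph{$\gamma$-regular} when
\[
\lambda\ge\max\{\lambda_2,\lambda_+\}+\gamma .
\]
The vector $h=\Sigma x-\lambda x$ vanishes on $\C S$. List $\C S$ as
$i_1,i_2,\dots$ by increasing $|x_i|$, and its complement as $j_1,j_2,\dots$ by
decreasing $|h_j|$. For $\theta<\lambda$, set
\[
E_\theta(x)=\|\Phi_\theta(x)-x\|,
\]
where ties are broken in favor of $\C S$ and then according to these lists.

\begin{proposition}\label{exchange}
Let $\beta=\lambda-\theta>0$, and let $p_\theta$ be the number of $l$ with
$|h_{j_l}|>\beta|x_{i_l}|$. The step $\Phi_\theta$ exchanges
$\C P_\theta=\{i_l:l\le p_\theta\}$ for $\C Q_\theta=\{j_l:l\le p_\theta\}$, and
\[
\frac{\|h_{\C Q_\theta}\|}{\beta+\|h_{\C Q_\theta}\|}\le E_\theta(x)\le
\frac{3\|h_{\C Q_\theta}\|}{\beta}.
\]
\end{proposition}
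\begin{proof}
Since $\Sigma x-\theta x=\beta x+h$, its truncation is
$v=\beta x-\beta x_{\C P_\theta}+h_{\C Q_\theta}$. The entries of $v/\|v\|$ in
$\C Q_\theta$ give the lower bound. The upper bound follows from
$\|v/\|v\|-x\|\le2\|v-\beta x\|/\beta$ and
$\|v-\beta x\|^2\le2\|h_{\C Q_\theta}\|^2$.
\end{proof}

We use two standard Gaussian facts \cite{ds}. If $F$ is $1$-Lipschitz in the
Frobenius norm, then $F(A)$ exceeds its mean by $v$ with probability at most
$e^{-mv^2/2}$. Also, $\E\|A_{\C U}\|\le1+\sqrt{|\C U|/m}$. By (\ref{regime}),
$\kappa\log(en/\kappa)\le Cm$, so
\begin{equation}\label{count}
\#\{\C T:|\C T|\le\delta\kappa\}\le e^{Cm\delta\log(e/\delta)},
\qquad 0<\delta\le1 .
\end{equation}
A union bound gives a constant $K>\lambda_+$ such that w.o.p.
\begin{equation}\label{norm}
\|\Sigma_{\C U\C U}\|\le K\quad\mbox{whenever }|\C U|\le2\kappa .
\end{equation}
The next lemma shows that no support hides from all the other columns.

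\begin{lemma}\label{field}
There is $t\in(0,1)$ with the following property. Suppose that for each support
$\C S$, the unit vector $v_{\C S}\in\mathbb{R}^m$ is a function of $A_{\C S}$.
Then w.o.p., for every $\C S$, at least $t\kappa$ indices $j\notin\C S$ satisfy
$|a_j\tr v_{\C S}|\ge2t/\sqrt\kappa$.
\end{lemma}
\begin{proof}
Given $A_{\C S}$, the inequalities hold independently, each with probability
$\rho=\Prob\{|N(0,1)|\ge2t\sqrt{m/\kappa}\}$. By (\ref{count}), the total failure
probability is at most $e^{Cm}(1-\rho)^{n-\kappa-t\kappa}$.

If $c>0$, then (\ref{regime}) gives $n-\kappa\ge m/C$, while $1-\rho\le Ct$.
Hence a small $t$ suffices. If $c=0$, then $L=\log(n/\kappa)\to\infty$ and
$2\kappa L/m\to s$. For small $t$ we have
$\rho=e^{-(4t^2/s+o(1))L}\ge e^{-L/2}$, and so $n\rho/m\to\infty$.
\end{proof}

Let $\mu$ be the Marchenko--Pastur law with ratio $c$, which is the point mass
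at $1$ when $c=0$. It is the limit, in expected moments, of the spectral
distribution of $\Sigma_{\C S\C S}$ for a fixed $\C S$, and its upper edge is
$\lambda_+$. For $\lambda>\lambda_+$, its transform
$G=G(\lambda)=\int(\lambda-\omega)^{-1}d\mu(\omega)$ satisfies
$\lambda=1/G+1/(1-cG)$; see \cite{bs}. Solving this equation gives
\begin{equation}\label{MP}
\tau(\lambda)=\frac1{1-cG}=\lambda-\frac1G
=1+c\int\frac{\omega}{\lambda-\omega}\,d\mu(\omega).
\end{equation}
Let $V$ be the $\kappa\times n$ matrix with blocks $I$ on $\C S$ and
$\Sigma_{\C S\C S^c}$ on $\C S^c$. For a function $\phi$, define the
$n\times n$ matrices
\[
\Gamma=V\tr\phi(\Sigma_{\C S\C S})V+\Sigma_{\C S^c\C S^c},\qquad
\Xi=\Gamma-\bar\Gamma ,
\]
where $\bar\Gamma$ is diagonal, with entries $\int\phi\,d\mu$ on $\C S$ and
$1+c\int\omega\phi\,d\mu$ on $\C S^c$. Since an algorithm chooses $\C S$ after
seeing $A$, small blocks of $\Xi$ need not have small norm. However, only a
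bounded number of disjoint blocks can be exceptional.

\begin{lemma}\label{rmt}
Let $\C F$ be a compact set of continuous functions on $[0,K]$, and let
$\epsilon>0$. There are an integer $d$ and $\delta_0\in(0,1]$ such that the
following holds w.o.p. For every support $\C S$, every $\phi\in\C F$, every
$\C T$ with $|\C T|\le\delta_0\kappa$, and all unit vectors
$z_1,w_1,\dots,z_d,w_d$ vanishing outside $\C T$, where the $z_l$ are nonzero on
disjoint sets,
\[
\min_l|z_l\tr\Xi w_l|\le\epsilon .
\]
\end{lemma}
\begin{proof}
Under (\ref{norm}), $\|\Xi_{\C T\C T}\|\le C(1+\|\phi\|_\infty)$, and
$\Xi_{\C T\C T}$ is a Lipschitz function of $\phi$ in the uniform norm. The
conclusion persists when $d$ increases or $\delta_0$ decreases. By compactness
and polynomial approximation, it is enough to treat one polynomial $\phi$.
Constants in this proof may depend on $\phi$ and $\epsilon$.

Fix $\C S$, $\C T$, and the vectors. Put $\C U=\C S\cup\C T$ and
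$F=d^{-1}\sum_lz_l\tr\Xi w_l$. Changing the sign of $a_i$ changes the sign of
the off-diagonal entries in row $i$ of $\Gamma$, so $\E\Gamma$ is diagonal. Its
entries are $\kappa^{-1}\E\,{\rm tr}\,\phi(\Sigma_{\C S\C S})$ on $\C S$ and
$1+m^{-1}\E\,{\rm tr}[\Sigma_{\C S\C S}\phi(\Sigma_{\C S\C S})]$ on $\C S^c$.
Hence $\E F\to0$, uniformly in our choices.

The matrix $d^{-1}\sum_lz_lw_l\tr$ has Frobenius norm $d^{-1/2}$. Moreover,
$\Xi_{\C T\C T}$ is a fixed polynomial in $\Sigma_{\C U\C U}$ and coordinate
projections. Thus $F$ is $Cd^{-1/2}$-Lipschitz on the convex set
$\{\|A_{\C U}\|^2\le K\}$. Let $\tilde F$ be $F$ composed with the projection
onto that set. Since $\tilde F=F$ w.o.p.\ and both have bounded second moments,
$\E\tilde F\to0$. Concentration gives
$\Prob\{\tilde F\ge\epsilon/2\}\le e^{-dm/C}$.

There are at most $e^{Cm}$ choices of $\C S$ and $\C T$, and at most
$(d+1)^{\delta_0\kappa}$ choices of the disjoint sets. Nets of a small fixed
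mesh for the $2d$ unit spheres contribute a factor $C^{d\delta_0\kappa}$. The
total is at most $e^{Cm+Cd\delta_0m}$. If $\delta_0$ is small and $d$ is large,
then w.o.p.\ $F<\epsilon/2$ at all the net points, and so $F\le\epsilon$
everywhere. Choose the signs of the $w_l$ to make each term nonnegative.
\end{proof}

Take $z_l=w_l$ to be coordinate vectors, and take $0\le\phi\le1$ vanishing on
$[0,\lambda_+-\gamma]$, with $\int\phi\,d\mu=2\epsilon>0$. Lemma~\ref{rmt} gives
${\rm tr}\,\phi(\Sigma_{\C S\C S})\ge(\kappa-d)\epsilon>1$. Hence, for each
$\gamma\in(0,1)$, w.o.p.
\begin{equation}\label{second}
\lambda_2\ge\lambda_+-\gamma\quad\mbox{for every support.}
\end{equation}

In all later uses, $x$ is $\gamma$-regular and
$\phi(\omega)=1/\max\{\lambda-\omega,\gamma\}$. These functions form a compact
family as $\lambda$ ranges over $[\lambda_++\gamma,K]$. With
$R=\phi(\Sigma_{\C S\C S})$, regularity and (\ref{MP}) give
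\begin{equation}\label{R}
R(\lambda I-\Sigma_{\C S\C S})=I-xx\tr,\qquad
\bar\Gamma=GI_{\C S}+\tau(\lambda)I_{\C S^c},\qquad
\frac1K\le G\le\frac1\gamma .
\end{equation}

\section{Approximate Newton algorithm with partial exchanges}\label{below}
We first show that a truncated power step escapes from any support that is not
regular. Let $\tilde x$ be a unit eigenvector for $\lambda_2$ orthogonal to $x$.
For $0\le l<M$, set
\[
z_l=x\cos(\pi l/M)+\tilde x\sin(\pi l/M),
\]
and let $\C S_l$ be the support retained by $T_\kappa(\Sigma z_l)$. Since
$(\Sigma z_l)_{\C S_l}=A_{\C S_l}\tr Az_l$, we have
\begin{equation}\label{power}
\|T_\kappa(\Sigma z_l)\|^2\le\lambda\,\Lambda(\C S_l).
\end{equation}

\begin{lemma}\label{gap}
There are $M$ and $\gamma>0$, depending only on $c$ and $s$, such that w.o.p.,
for every support, either $x$ is $\gamma$-regular or
$\Lambda(\C S_l)\ge\lambda+\gamma$ for some $l$.
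\end{lemma}
\begin{proof}
Take $M\ge2\pi K/t$ and $\gamma\le1/2$. If $x$ is not $\gamma$-regular, then
$\lambda-\lambda_2\le2\gamma$ by (\ref{second}). Therefore
$\|(\Sigma z_l)_{\C S}-\lambda z_l\|\le2\gamma$ for each $l$.

At least $\kappa/2$ indices in $\C S$ satisfy $x_i^2+\tilde x_i^2\le4/\kappa$.
For each of them, some $z_l$ has $i$-th entry at most $\pi/(M\sqrt\kappa)$ in
magnitude. Hence there is one $l$ for which at least $\kappa/(2M)$ entries of
$\lambda z_l$ on $\C S$ have magnitude at most $t/(2\sqrt\kappa)$. Since
$\|Az_l\|\ge1/2$, Lemma~\ref{field} supplies $t\kappa$ entries of $\Sigma z_l$
outside $\C S$ with magnitude at least $t/\sqrt\kappa$. Exchanging
$\lceil\kappa/(2M)\rceil$ of these indices shows that
\[
\|T_\kappa(\Sigma z_l)\|\ge\left(\lambda^2+\frac{3t^2}{8M}\right)^{1/2}-2\gamma
\ge\lambda+\gamma
\]
when $\gamma$ is small. Now apply (\ref{power}).
\end{proof}

The following algorithm divides the exchanges proposed by (\ref{step}) into
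batches. It judges a batch only after the nonzero entries have been
reoptimized.
\bigskip

{\tt
\begin{tabular}{rp{4.1in}}
\multicolumn{2}{l}{\sc Approximate Newton with Partial Exchanges}\\ \hline
\multicolumn{2}{l}{Given $\epsilon,\delta>0$, integers $M,d,\ell$, and a support $\C S$.}\\
Step 1. & Compute $\lambda$, $x$, $\tilde x$. Take $\C S_0,\dots,\C S_{M-1}$ as candidates.\\
Step 2. & If $\lambda>\lambda_+$, set $\theta=\tau(\lambda)-\epsilon$. If also
$p_\theta\ge d\ell$, split the first $d\ell$ pairs $(i_l,j_l)$ into $d$ batches of
size $\ell$. Exchanging any one batch gives a candidate.\\
Step 3. & If no candidate has $\Lambda\ge\lambda+\delta$, return $x$.\\
Step 4. & Replace $\C S$ by the best candidate and repeat.\\ \hline
\end{tabular}}
\bigskip

\begin{theorem}\label{easy}
Assume {\rm(\ref{regime})}, and let $M$ and $\gamma$ be as in
Lemma~{\rm\ref{gap}}. For all $\epsilon,\eta\in(0,1)$, there are constants $d$
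and $\delta,\delta_1>0$ such that the following holds w.o.p.\ with
$\ell=\lfloor\delta_1\kappa/d\rfloor$. From every starting support, the algorithm
stops within $1+K/\delta$ iterations at a $\gamma$-regular $x$ that satisfies
\begin{equation}\label{nc}
E_\theta(x)\le\eta\quad\mbox{for}\quad\theta=\tau(x\tr\Sigma x)-\epsilon .
\end{equation}
Moreover, every leading vector whose value is less than $\delta$ below the
maximum in {\rm(\ref{spca})} is $\gamma$-regular and satisfies {\rm(\ref{nc})}.
\end{theorem}
\begin{proof}
The iteration bound follows from (\ref{norm}). We take $\delta\le\gamma$, so the
returned vector is $\gamma$-regular. Let $d$ and $\delta_0$ be given by
Lemma~\ref{rmt} for a tolerance $\epsilon_1$, a small multiple of $\epsilon$.
Take $\delta_1\le\min\{\delta_0/2,t\}$.

Suppose that $p_\theta\ge d\ell$ in the last iteration. Apply Lemma~\ref{rmt} to
the leading singular vectors of the blocks of $\Xi$ on the $d$ batches. Some
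batch $\C T=\C P\cup\C Q$, with $\C P\subset\C S$ and $\C Q\subset\C S^c$, has
$\|\Xi_{\C T\C T}\|\le\epsilon_1$. By (\ref{MP}), $\beta=1/G+\epsilon$. The
definition of $p_\theta$ and Lemma~\ref{field} yield
\begin{equation}\label{batch}
\|x_{\C P}\|\le\frac{G}{1+\epsilon G}\|h_{\C Q}\|,\qquad
\|h_{\C Q}\|^2\ge\frac{t^2\ell}{\kappa}.
\end{equation}
Define $w$, vanishing outside $\C T$, by $w_{\C Q}=Gh_{\C Q}$ and
$(\Gamma w)_{\C P}=-x_{\C P}$. This system is solvable because
$\Gamma_{\C P\C P}$ is within $\epsilon_1$ of $GI$, and its solution satisfies
$\|w_{\C P}+x_{\C P}/G\|\le C\epsilon_1\|h_{\C Q}\|$. Put
\[
\Delta=RVw+w_{\C Q},\qquad y=x+\Delta .
\]
The rows of $\Gamma$ in $\C S$ form the matrix $RV$. Hence $y_{\C P}=0$, and $y$
lies on the candidate support of this batch. Expand the quadratic form, using
$R(\lambda I-\Sigma_{\C S\C S})R\preceq R$ and
$Vw=w_{\C P}+\Sigma_{\C S\C Q}w_{\C Q}$, to obtain
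\[
\Delta\tr(\lambda I-\Sigma)\Delta\le
w_{\C P}\tr\Gamma w_{\C P}+w_{\C Q}\tr(\lambda I-\Gamma)w_{\C Q}.
\]
Since $\lambda-\tau(\lambda)=1/G$, it follows from (\ref{R}) and (\ref{batch})
that
\begin{align*}
y\tr(\Sigma-\lambda I)y&=2h\tr w_{\C Q}-\Delta\tr(\lambda I-\Sigma)\Delta\\
&\ge G\|h_{\C Q}\|^2-\frac{\|x_{\C P}\|^2}{G}-C\epsilon_1\|h_{\C Q}\|^2
\ \ge\ \frac{\epsilon}{C}\|h_{\C Q}\|^2 .
\end{align*}
As $\|y\|\le C$, this candidate raises $\Lambda$ by at least
$\epsilon\delta_1/(Cd)$. If $\delta$ is smaller than this number, we contradict
the stopping rule.

Thus $p_\theta<\delta_1\kappa$. The set $\C P_\theta$ holds the smallest entries
of $x$, so $\|x_{\C P_\theta}\|^2\le\delta_1$. By (\ref{power}) with $l=0$,
\[
\lambda^2(1-\delta_1)+\|h_{\C Q_\theta}\|^2\le\|T_\kappa(\Sigma x)\|^2
\le\lambda(\lambda+\delta).
\]
Proposition~\ref{exchange} gives
$E_\theta(x)\le3(K\delta+K^2\delta_1)^{1/2}/\gamma$. Choosing first $\delta_1$
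and then $\delta$ small proves (\ref{nc}). Finally, when started less than
$\delta$ below the maximum, the algorithm stops immediately. This proves the
last assertion.
\end{proof}

\begin{remark}
A leading vector that is fixed by the truncated power method but violates
{\rm(\ref{nc})} is therefore suboptimal by an amount that does not shrink with
the dimension. For the experiment of {\rm\cite{hpz}} with $m=250$, $n=500$, and
$\kappa=100$, the best reported value corresponds to $\lambda\approx4.3$ in our
scaling, and {\rm(\ref{tau})} gives $\tau\approx1.15$.
\end{remark}

\section{Beyond the critical curvature}\label{above}
Fix any $\gamma>0$. A vector $x$ is \emph{$(\gamma,\eta)$-supercritical} if it is
$\gamma$-regular and $E_\theta(x)\le\eta$ for some $\theta$ with
$\tau(\lambda)+\gamma\le\theta<\lambda$. For $u>0$, put
\begin{equation}\label{OU}
A^{(u)}=e^{-u}A+\sqrt{1-e^{-2u}}\,W,
\end{equation}
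where $W$ is an independent copy of $A$. An algorithm
$\C A:\mathbb{R}^{m\times n}\to\mathbb{R}^n$ is \emph{noise-stable} if, for some
$u=u_m$ with $u\to0$ and $mu\to\infty$,
\[
\|\C A(A^{(u)})-\C A(A)\|\to0\quad\mbox{in probability}.
\]
For a polynomial map of degree $D\ge1$, the Hermite expansion bounds the mean
square of this difference by $2Du\,\E\|\C A\|^2$. Taking $u=(Dm)^{-1/2}$, we see
that the map is noise-stable whenever $D=o(m)$ and $\E\|\C A\|^2$ is bounded.

We begin with the margin of a supercritical point.

\begin{lemma}\label{margin}
Suppose that $A$ satisfies {\rm(\ref{norm})} and the conclusion of
Lemma~{\rm\ref{field}} for the vectors $Ax/\|Ax\|$, with $x$ leading. If $x$ is
$(\gamma,\eta)$-supercritical and $\eta$ is small, then there is $b$, with
$1/C\le b\sqrt\kappa\le2$, such that
\[
\|x_{\C P}\|\ge\frac{\|x_{\C P}\|_1}{\sqrt p}\ge b\sqrt p-C\eta,\qquad
\|h_{\C Q}\|\le\left(\frac1G-\gamma\right)b\sqrt p+C\eta
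\]
for all $\C P\subset\C S$ and $\C Q\subset\C S^c$ of size $p\ge1$.
\end{lemma}
\begin{proof}
We have $\beta\le1/G-\gamma\le K$, so Proposition~\ref{exchange} gives
$\|h_{\C Q_\theta}\|\le2K\eta$. At least $t\kappa$ entries of $h$ have magnitude
at least $t/\sqrt\kappa$. For small $\eta$, this forces
$p_\theta\le C\eta^2\kappa<t\kappa$. Let $l=p_\theta+1$ and $b=|x_{i_l}|$. Then
$\beta b\ge|h_{j_l}|\ge t/\sqrt\kappa$ and
$b\le(\kappa-p_\theta)^{-1/2}\le2/\sqrt\kappa$. Outside $\C Q_\theta$ we have
$|h_j|\le\beta b$, which gives the bound on $h_{\C Q}$. Also,
$\|x_{\C P}\|_1\ge b(p-\min\{p,p_\theta\})\ge bp-b\sqrt{pp_\theta}$.
\end{proof}

Now let $x$ be $\gamma$-regular for $A$. Given a second matrix $A'$, write
$\Sigma'=(A')\tr A'$, and let $y$ be the leading vector of $A'$ on the
\emph{same} support $\C S$, with $x\tr y\ge0$. We call $A'$ an
\emph{$r$-perturbation} of $(A,x)$ if
\begin{align}
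\|(\Sigma'-\Sigma)_{\C U\C U}\|&\le r^{1/2}&&\mbox{for }|\C U|\le2\kappa,
\label{pert1}\\
\|(y-x)_{\C T}\|+\|(\Sigma'y-\Sigma x)_{\C T}\|&\le r^{5/4}
&&\mbox{for }|\C T|\le r^{7/4}\kappa.\label{pert2}
\end{align}

\begin{lemma}\label{noise}
Let $r>0$ be small. If $A$ satisfies {\rm(\ref{norm})}, $x$ is $\gamma$-regular,
and $0<u\le r^{3/2}$, then w.o.p.\ over $W$, uniformly in $A$, $x$, and $u$, the
matrix $A^{(u)}$ is an $r$-perturbation of $(A,x)$.
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt{1-e^{-2u}}\le2r^{3/4}$ and $B=A\tr W+W\tr A$. When $W$
satisfies (\ref{norm}), we have $\Sigma'-\Sigma=\sigma B+O(\sigma^2)$ on every
block in (\ref{pert1}), which proves that inequality. The perturbation formula
for a simple eigenvector gives
\[
y=x+\sigma(I-xx\tr)R(Bx)_{\C S}+O(\sigma^2).
\]
Thus each vector in (\ref{pert2}) has the form $\sigma g+O(\sigma^2)$, where
$g\in\mathbb{R}^{\C T}$ is the image of $W$ under a linear map of norm at most
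$C$. By concentration, $\|g\|\le C(\sqrt{|\C T|/m}+r^{3/4})\le Cr^{3/4}$, except
with probability $e^{-mr^{3/2}/2}$. For small $r$, (\ref{count}) permits a union
bound over $\C T$. The left side of (\ref{pert2}) is then at most $Cr^{3/2}$.
\end{proof}

The main step is to find a range of distances from $y$ that contains no
supercritical point of any perturbed matrix.

\begin{lemma}\label{isolate}
There are an integer $d$ and a set $\C G$ of matrices, containing $A$ w.o.p.,
with the following property. Let $r_1$ be small, $r_{l+1}=r_l^2$, and
$\eta=r_{2d+1}$. If $A\in\C G$ and $x$ is $(\gamma,\eta)$-supercritical, then
there is $r\in\{r_1,\dots,r_{2d}\}$ for which no $r$-perturbation $A'\in\C G$ of
$(A,x)$ has a $(\gamma,\eta)$-supercritical point $x'$ with
\begin{equation}\label{shell}
r/2\le\|x'-y\|\le r .
\end{equation}
\end{lemma}
\begin{proof}
Let $\C G$ consist of the matrices that satisfy the hypotheses of
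Lemma~\ref{margin} and the conclusion of Lemma~\ref{rmt} for a tolerance
$\epsilon_0$. We specify $\epsilon_0$ below; no constant $C$ depends on it.

Suppose that (\ref{shell}) holds at some scale $r$, and note that $\eta\le r^2$.
Primes denote quantities attached to $A'$ and $x'$. We write $\approx$ for
equality up to an error of norm at most $Cr^{5/4}$. Put $\Delta=x'-y$,
$\C P=\C S\setminus\C S'$, $\C Q=\C S'\setminus\C S$, and $p=|\C P|=|\C Q|$. Here
$p\ge1$, since otherwise $x'=\pm y$. Both $\|x'_{\C Q}\|$ and $\|y_{\C P}\|$ are
at most $r$. Lemma~\ref{margin} for $x'$ gives $p\le Cr^2\kappa$. Hence
(\ref{pert2}) applies to $\C P\cup\C Q$, and together with Lemma~\ref{margin} it
gives
\begin{equation}\label{sizes}
\sqrt{p/\kappa}+\|x_{\C P}\|+\|x'_{\C Q}\|+\|h_{\C Q}\|+\|h'_{\C P}\|\le Cr .
\end{equation}

Let $\hat\lambda=y\tr\Sigma'y$. Evaluating $y\tr\Sigma'x'$ in two ways yields
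\[
(\lambda'-\hat\lambda)\,y\tr x'=(\Sigma'y)\tr x'_{\C Q}-y\tr h'_{\C P}.
\]
Thus $|\lambda'-\hat\lambda|\le Cr^2$. By (\ref{pert1}) and regularity,
$|\hat\lambda-\lambda|+\|y-x\|\le Cr^{1/2}$. Subtract the eigenvector equations
for $x'$ and $y$. On $\C U=\C S\cup\C S'$, we obtain
\begin{equation}\label{diff}
(\lambda I-\Sigma_{\C U\C U})\Delta\approx
(\lambda'I-\Sigma'_{\C U\C U})\Delta\approx h_{\C Q}-h'_{\C P}.
\end{equation}
Moreover, $\Delta\tr x'=-\Delta\tr y=\|\Delta\|^2/2$, so
$\Delta\tr x'\approx\Delta\tr x\approx0$.

The rows of (\ref{diff}) in $\C S'$ and the regularity of $x'$ imply that
$\|\Delta\|\le C(\|x_{\C P}\|+\|h_{\C Q}\|+r^{5/4})$. Lemma~\ref{margin} gives
$\|h_{\C Q}\|\le K\|x_{\C P}\|+C\eta$. Consequently,
\begin{equation}\label{nu}
\nu:=\|x_{\C P}\|\ge r/C .
\end{equation}

Set $w=x'_{\C Q}-h'_{\C P}$. The rows of (\ref{diff}) in $\C S$ state that
$(\lambda I-\Sigma_{\C S\C S})\Delta_{\C S}\approx Vw$. By (\ref{R}),
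$\Delta_{\C S}\approx RVw$. Restrict this relation to $\C P$ to get
$-x_{\C P}\approx(\Gamma w)_{\C P}$. Insert it in the rows of (\ref{diff}) in
$\C Q$ to get $\lambda x'_{\C Q}-(\Gamma w)_{\C Q}\approx h_{\C Q}$. By
(\ref{MP}) and (\ref{R}), these two relations become
\begin{equation}\label{response}
x_{\C P}\approx Gh'_{\C P}-(\Xi w)_{\C P},\qquad
x'_{\C Q}\approx Gh_{\C Q}+G(\Xi w)_{\C Q}.
\end{equation}
Let $z_-=x_{\C P}/\nu$, and let $z_+$ be the unit vector with entries
$\pm p^{-1/2}$ on $\C Q$ and the signs of $x'$. Put $\nu'=b'\sqrt p$ and
$q=1-\gamma/K$. Then $G(1/G-\gamma)\le q$ and $G(1/G'-\gamma)\le q+Cr^{1/2}$.
Multiply the two parts of (\ref{response}) by $z_-$ and $z_+$, respectively, and
use Lemma~\ref{margin}:
\[
\nu\le q\nu'+|z_-\tr\Xi w|+Cr^{5/4},\qquad
\nu'\le q\nu+G|z_+\tr\Xi w|+Cr^{5/4}.
\]
If $\nu\ge\nu'$, take $z=z_-$ and use the first inequality. Otherwise take
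$z=z_+$ and use the second; in this case we also have $\sqrt{p/\kappa}\ge r/C$.
Since $q<1$, it follows from (\ref{sizes}) and (\ref{nu}) that
$|z\tr\Xi w|\ge r/C$ and $\|w\|\le Cr$. Hence $w\ne0$ and
\begin{equation}\label{witness}
|z\tr\Xi w|\ge2\epsilon_0\|w\|
\end{equation}
for a constant $\epsilon_0>0$ depending only on $c$, $s$, and $\gamma$. This
defines $\epsilon_0$, and Lemma~\ref{rmt} then defines $d$ and $\delta_0$.

Suppose now that (\ref{shell}) occurs at all $2d$ scales. The matrix $\Xi$ is
the same each time, since it depends only on $A$ and $\C S$. Keep $d$ scales at
which the same case occurs. From each vector $z$, delete the entries in the
sets $\C P$ (first case) or $\C Q$ (second case) that belong to the smaller
scales. By (\ref{sizes}), together with (\ref{nu}) in the first case and
$\sqrt{p/\kappa}\ge r/C$ in the second, the vector at scale $r_l$ changes by at
most $C\sum_{k>l}r_k/r_l\le Cr_1$. The new vectors are nonzero on disjoint sets,
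and all the vectors involved vanish outside a set of size
$Cr_1^2\kappa\le\delta_0\kappa$. For small $r_1$, after normalization,
(\ref{witness}) contradicts Lemma~\ref{rmt}.
\end{proof}

\begin{theorem}\label{hard}
Assume {\rm(\ref{regime})}. For every $\gamma>0$, there is $\eta>0$ such that
each noise-stable algorithm $\C A$ satisfies
\[
\Prob\{\C A(A)\mbox{ is within $\eta$ of a $(\gamma,\eta)$-supercritical
point}\}\to0 .
\]
\end{theorem}
\begin{proof}
Choose $v>0$ with $(1+\sqrt c+3v)^2<\lambda_++\gamma$, and $H>0$ with
$\sqrt Ke^{-H}\le v$. By (\ref{count}) and concentration, there is $\xi>0$ such
that, for any fixed support $\C S$, w.o.p.
\begin{equation}\label{near}
\|W_{\C S'}\|\le1+\sqrt c+2v\quad
\mbox{for all supports $\C S'$ with }|\C S'\setminus\C S|\le\xi\kappa .
\end{equation}
Take $r_1$ small in terms of $H$ and $\xi$, and take $\eta$ from
Lemma~\ref{isolate}. When $\C A$ succeeds on $A$, let $x(A)$ be a supercritical
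point within $\eta$ of its output, selected by a fixed rule.

Suppose that the success probability is at least $\rho>0$ along a subsequence.
Let $u$ be as in the definition of stability, and let
$N=2\lceil H/(2u)\rceil=o(m)$. Form the stationary chain $A_0,\dots,A_N$ with
$A_{k+1}=A_k^{(u)}$. Call a step \emph{good} if $\C A$ succeeds at both ends and
its two outputs are within $\eta$. The transition operator is positive
semidefinite, so both ends succeed with probability at least $\rho^2$. Hence a
step is good with probability at least $\rho^2/2$ for large $m$.

We use the positive correlation argument of \cite{hs}. By reversibility, the
transition operator $\C K$ restricted to good steps is self-adjoint. Since $N$
is even, Jensen's inequality for its spectral measure gives
\[
\Prob\{\mbox{all steps are good}\}=\langle1,\C K^N1\rangle\ge
\langle1,\C K1\rangle^N\ge(\rho^2/2)^N=e^{-o(m)}.
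\]
This event therefore meets the intersection of $O(m^2)$ events that hold
uniformly w.o.p. For $i<k$, the matrix $A_k$ has the form (\ref{OU}) with time
$(k-i)u$, where the noise is independent of $A_i$ and hence of $x(A_i)$. We may
thus fix a realization with the following properties, in which $x_k=x(A_k)$ has
support $\C S_k$:
\begin{itemize}
\item All steps are good, and each $A_k$ lies in $\C G$.
\item The noise in each step satisfies (\ref{norm}).
\item For each scale $r$, the matrix $A_k$ is an $r$-perturbation of
$(A_i,x_i)$ whenever $0<(k-i)u\le r^{3/2}$.
\item The noise between $A_0$ and $A_N$ satisfies (\ref{near}) for $\C S_0$.
\end{itemize}

Given $i<N$, let $r$ be the scale that Lemma~\ref{isolate} provides for
$(A_i,x_i)$, and let $j=\min\{N,i+\lfloor r^{3/2}/u\rfloor\}$. For
$i\le k\le j$, let $y_k$ be the leading vector of $A_k$ on $\C S_i$, aligned with
$x_i$. The distance $\|x_k-y_k\|$ is zero at $k=i$. In one step it changes by at
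most $3\eta+C\sqrt u<r/2$, and it never lies in $[r/2,r]$. Hence it stays below
$r/2$. Lemma~\ref{margin} for $x_j$ then gives
$|\C S_j\setminus\C S_i|\le Cr^2\kappa$.

Start this construction at $i=0$, and restart it at $j$ until $N$ is reached.
Each stage except the last takes time at least $r^{3/2}/2$, and $Nu\le H+1$.
Summing over the stages,
\[
|\C S_N\setminus\C S_0|\le C\kappa\sum r^2\le C(2H+3)r_1^{1/2}\kappa\le\xi\kappa .
\]
By (\ref{near}), $\|(A_N)_{\C S_N}\|\le1+\sqrt c+3v$. The objective value of $x_N$
is then less than $\lambda_++\gamma$, which contradicts its regularity.
\end{proof}

\section{Existence and global optimality}\label{sparse}
In this section $c=0$, so $\tau=1$, and constants may also depend on the fixed
parameters in the statements. Let $J(\lambda)=\lambda-1-\log\lambda$, and let
$\lambda^*>1$ solve $J(\lambda^*)=s$. This equation comes from the usual union
bound for restricted isometry constants; compare \cite{bct}. For fixed $\kappa$,
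it is shown to be sharp in \cite{djpy}. We need the value $\lambda^*$ to be
attained by a vector whose nonzero entries are all equal. The proof combines a
second moment bound with concentration, a device due to Frieze \cite{frieze}.

\begin{lemma}\label{flat}
Let $Y_{\C T}=\kappa^{-1/2}\sum_{i\in\C T}a_i$. The maxima of $\Lambda(\C S)$ and
of $\|Y_{\C S}\|^2$ over all supports both tend to $\lambda^*$ in probability.
\end{lemma}
\begin{proof}
A net of fixed mesh for the unit sphere in $\mathbb{R}^\kappa$ has $e^{o(m)}$
points. The chi-square tail bound therefore gives
\begin{equation}\label{first}
\Prob\{\Lambda(\C S)\ge\lambda\}\le e^{-mJ(\lambda)/2+o(m)},\qquad\lambda>1 .
\end{equation}
This proves the upper bound. Since $\|Y_{\C S}\|^2\le\Lambda(\C S)$, it remains
to bound $\max\|Y_{\C S}\|$ from below.

Write $\lambda=\lambda^*$ and $\lambda_q=1+q(\lambda-1)$, and fix $\xi>0$. Let $Z$
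count the supports for which $\lambda\le\|Y_{\C S}\|^2\le\lambda+\xi$ and
\begin{equation}\label{trunc}
\|Y_{\C T}\|^2\le q\lambda_q+2\xi\quad\mbox{for all }\C T\subset\C S,
\mbox{ where }q=|\C T|/\kappa .
\end{equation}
Given $Y_{\C S}$, we have $Y_{\C T}=qY_{\C S}+\sqrt{q(1-q)}\,g$ with
$g\sim N(0,I/m)$. There are $e^{o(m)}$ subsets $\C T$, so (\ref{trunc}) holds
w.o.p.\ given the first condition. Cram\'er's theorem now gives
$\E Z=e^{o(m)}$.

Suppose that $\C S$ is counted, and let $\C T=\C S\cap\C S'$. Given $A_{\C S}$,
we have $Y_{\C S'}=Y_{\C T}+\sqrt{1-q}\,g$. Markov's inequality for
$\exp(m(1-1/\lambda)\|Y_{\C S'}\|^2/2)$ yields
\begin{align*}
\frac2m\log\Prob\{\|Y_{\C S'}\|^2\ge\lambda\mid A_{\C S}\}
&\le1-\lambda+\log\frac{\lambda}{\lambda_q}
+\frac{(\lambda-1)\|Y_{\C T}\|^2}{\lambda_q}\\
&\le J(\lambda_q)-J(\lambda)+2\lambda\xi\ \le\ -(1-q)s+2\lambda\xi ,
\end{align*}
where the last step uses the convexity of $J$. At most $e^{m(1-q)s/2+o(m)}$
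supports $\C S'$ have a given $q$. Hence $\E Z^2\le e^{m\lambda\xi+o(m)}\E Z$, and
$\Prob\{Z>0\}\ge e^{-m\lambda\xi-o(m)}$. The function $\max\|Y_{\C S}\|$ is
$1$-Lipschitz, so its mean is at least $\sqrt\lambda-\sqrt{2\lambda\xi}-o(1)$.
Let $\xi\to0$ and apply concentration again.
\end{proof}

For $\theta\ge0$, define
\[
\lambda_-(\theta)=\frac14\left(\sqrt s+\sqrt{s+4\theta}\right)^2,\qquad
\theta^*=\lambda^*-\sqrt{s\lambda^*}.
\]
Thus $\lambda_-(\theta)$ solves $\lambda-\theta=\sqrt{s\lambda}$, and
$\lambda_-(\theta^*)=\lambda^*$. The inequality $\log\lambda^*>1-1/\lambda^*$ is
equivalent to $\theta^*>1$.

\begin{theorem}\label{exist}
Assume {\rm(\ref{regime})} with $c=0$, and fix $\theta\ge0$.
\begin{enumerate}
\item[\rm(a)] For each $\epsilon>0$, there is $\eta>0$ such that, with
probability tending to one, every leading vector with value $\lambda>\theta$ and
$E_\theta(x)\le\eta$ has $\lambda\ge\lambda_-(\theta)-\epsilon$.
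\item[\rm(b)] If $\max\{1,\lambda_-(\theta)\}<\lambda_0\le\lambda^*$, then there
is $\gamma>0$ such that for each $\eta>0$, with probability tending to one, some
$\gamma$-regular $x$ satisfies $|x\tr\Sigma x-\lambda_0|\le\eta$ and
$E_\theta(x)\le\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v_{\C S}=Ax/\|Ax\|$ and $L=\log(n/\kappa)$.

(a) Fix $\xi\in(0,1/2)$. For $j\notin\C S$, the inequality
$|a_j\tr v_{\C S}|^2\ge(1-\xi)s/\kappa$ has probability
$\rho=e^{-(1-\xi+o(1))L}$, and $n\rho/m\to\infty$. As in Lemma~\ref{field},
w.o.p.\ every support has at least $\kappa$ such indices. Also, $\lambda\ge1/2$
by (\ref{second}). If $E_\theta(x)\le\eta$, then Proposition~\ref{exchange} gives
$p_\theta\le C\eta^2\kappa$. The next pair is not exchanged, so
\[
\sqrt{\frac{(1-\xi)s\lambda}{\kappa}}\le
\frac{\lambda-\theta}{\sqrt{\kappa-p_\theta}} .
\]
Taking $\xi$ and $\eta$ small proves (a).

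(b) Let $s_0=J(\lambda_0)$. The first $n_0=\lceil\kappa e^{Ls_0/s}\rceil$ columns
satisfy (\ref{regime}) with $s_0$ in place of $s$. Let $\gamma$ be the constant of
Lemma~\ref{gap} for these columns, and let $\xi<\gamma/2$ be small. By
Lemma~\ref{flat}, with probability tending to one, some support $\C S$ among them
has $\|Y_{\C S}\|^2\ge\lambda_0-\xi$, while all supports among them have
$\Lambda\le\lambda_0+\xi$. Lemma~\ref{gap} shows that the leading vector $x$ on
$\C S$ is $\gamma$-regular. If $\bar x$ has entries $\kappa^{-1/2}$ on $\C S$, then
the spectral gap gives $\|x-\bar x\|^2\le4\xi/\gamma$ for a suitable sign of $x$.

Choose $s_1>s$ with $\sqrt{s_1\lambda_0}<\lambda_0-\theta$. Summing over all
$n-\kappa$ remaining columns, set
\[
F_{\C S}^2=\sum_{j\notin\C S}
\max\left\{|a_j\tr v_{\C S}|-\sqrt{s_1/\kappa},\,0\right\}^2 .
\]
Given $A_{\C S}$, the function $F_{\C S}$ is $1$-Lipschitz, and its second moment
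is at most $(n/m)e^{-s_1m/(2\kappa)}\to0$. It therefore exceeds $2\sqrt\xi$ with
conditional probability at most $e^{-2m\xi+o(m)}$. By (\ref{first}) and
$J'\le1$, the expected number of supports among the first $n_0$ columns with
$\Lambda\ge\lambda_0-\xi$ is at most $e^{m\xi/2+o(m)}$. Hence, w.o.p., all of them
have $F_{\C S}\le2\sqrt\xi$. For our support, it follows that
\[
\beta\left(\sqrt{p_\theta/\kappa}-C\sqrt\xi\right)\le\beta\|x_{\C P_\theta}\|\le
\|h_{\C Q_\theta}\|\le\sqrt{s_1\lambda}\sqrt{p_\theta/\kappa}+C\sqrt\xi .
\]
For small $\xi$, the difference $\beta-\sqrt{s_1\lambda}$ is bounded below by a
positive constant. Thus $\sqrt{p_\theta/\kappa}$ and $\|h_{\C Q_\theta}\|$ are at
most $C\sqrt\xi$. Proposition~\ref{exchange} completes the proof.
\end{proof}

In particular, for $1<\theta<\theta^*$, the supercritical points of
Theorem~\ref{hard} exist when $\gamma$ is small. For $\theta>\theta^*$, no leading
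vector is nearly fixed. As an example, take $s=1$, so that
$\lambda^*\approx3.15$. The truncated power method has nearly fixed points at
every value between $1$ and $\lambda^*$. At the critical curvature, the range is
reduced to about $[2.62,3.15]$. At $\theta^*\approx1.37$, only the global maximum
remains.

\section{Conclusion}
On Gaussian data, the Hessian approximation $\alpha=-2\tau(\lambda)$ separates
two kinds of fixed point conditions for sparse PCA. Below the critical
curvature, the condition is necessary for near optimality, and it can be met in
a bounded number of iterations. Above the critical curvature, noise-stable
algorithms cannot meet it at a regular point, although for sublinear
cardinality such points exist and approach global optimality.

The lower bound concerns noise-stable algorithms; it is not a lower bound for
all polynomial-time algorithms. We have not shown that the algorithm of
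Section~\ref{below} is itself noise-stable, and we have not analyzed the
Barzilai--Borwein iterates of \cite{hpz}. The existence of supercritical points
for $c>0$ also remains open.

\begin{thebibliography}{99}
\bibitem{bs} Z.~Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{bb} J.~Barzilai and J.~M. Borwein, \emph{Two-point step size gradient
methods}, IMA J. Numer. Anal., 8 (1988), pp.~141--148.
\bibitem{bv} A.~Beck and Y.~Vaisbourd, \emph{The sparse principal component
analysis problem: Optimality conditions and algorithms}, J. Optim. Theory Appl.,
170 (2016), pp.~119--143.
\bibitem{bct} J.~D. Blanchard, C.~Cartis, and J.~Tanner, \emph{Compressed
sensing: How sharp is the restricted isometry property?}, SIAM Rev., 53 (2011),
pp.~105--125.
\bibitem{dgz} Y.~Dandi, D.~Gamarnik, and L.~Zdeborov\'a, \emph{Maximally-stable
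local optima in random graphs and spin glasses: Phase transitions and
universality}, arXiv:2305.03591, 2023.
\bibitem{ds} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random
matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces,
Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{djpy} Z.~Dong, T.~Jiang, T.~Pham, and J.~Yao, \emph{Extreme principal
minors of Wishart and deformed GOE matrices}, arXiv:2608.13154, 2026.
\bibitem{frieze} A.~M. Frieze, \emph{On the independence number of random
graphs}, Discrete Math., 81 (1990), pp.~171--175.
\bibitem{gjw} D.~Gamarnik, A.~Jagannath, and A.~S. Wein, \emph{Hardness of random
optimization problems for Boolean circuits, low-degree polynomials, and Langevin
dynamics}, SIAM J. Comput., 53 (2024), pp.~1--46.
\bibitem{hpz} W.~W. Hager, D.~T. Phan, and J.~Zhu, \emph{Projection algorithms for
nonconvex minimization with application to sparse principal component analysis},
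J. Global Optim., 65 (2016), pp.~657--676.
\bibitem{hs} B.~Huang and M.~Sellke, \emph{Strong low degree hardness for stable
local optima in spin glasses}, arXiv:2501.06427, 2025.
\bibitem{ip} G.~Iakovidis and A.~Pensia, \emph{Fast algorithms for sparse PCA and
robust sparse estimation}, arXiv:2609.09701, 2026.
\bibitem{kstz} S.~Kumar, P.~Sarkar, K.~Tian, and P.~Zhang, \emph{Combinatorial
sparse PCA beyond the spiked identity model}, arXiv:2603.02607, 2026.
\bibitem{lx} Y.~Li and W.~Xie, \emph{Exact and approximation algorithms for sparse
PCA}, arXiv:2008.12438, 2020.
\bibitem{lt} R.~Luss and M.~Teboulle, \emph{Conditional gradient algorithms for
rank-one matrix approximations with a sparsity constraint}, SIAM Rev., 55 (2013),
pp.~65--98.
\bibitem{mss} D.~Minzer, A.~Sah, and M.~Sawhney, \emph{On perfectly friendly
bisections of random graphs}, Ann. Probab., 52 (2024).
\bibitem{tap} D.~J. Thouless, P.~W. Anderson, and R.~G. Palmer, \emph{Solution of
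`Solvable model of a spin glass'}, Philos. Mag., 35 (1977), pp.~593--601.
\bibitem{yz} X.-T. Yuan and T.~Zhang, \emph{Truncated power method for sparse
eigenvalue problems}, J. Mach. Learn. Res., 14 (2013), pp.~899--925.
\end{thebibliography}
\end{document}
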